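\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{Span}}

\title{Local Steps without the Dual Function:\\
A Short Proof of Linear Convergence for (Accelerated) GA-MSGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed optimization, local steps reduce communication by letting each client work alone between exchanges. Yang, Yildirim and Feng showed that a primal-dual local method, (Accelerated) GA-MSGD, converges linearly in the number of communication rounds, at the optimal rate over a network. Their proof establishes smoothness and strong concavity of the dual function, imports a theorem on inexact accelerated gradient descent, and converts dual error into primal error. We replace this chain by one potential, built from the Lagrangian, which contracts by a single Cauchy--Schwarz inequality and directly dominates the primal error. The proof uses only the quadratic bounds given by strong convexity and smoothness. It keeps the algorithms and their dual stepsizes and momentum, repairs the treatment of initialization in the original statements, and matches or improves every term. The complexities under Catalyst follow for strongly convex, convex, and nonconvex objectives.
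\end{abstract}

\section{Introduction}

Suppose that $M\ge2$ clients wish to solve
\begin{equation}\label{objective}
\min_{x\in\bR^n}F(x):=\frac1M\sum_{m=1}^MF_m(x),
\end{equation}
and that client $m$ sees only stochastic gradients of $F_m$. When communication is expensive, it is natural to take many local steps between exchanges. Yang, Yildirim and Feng~\cite{yang} obtain such steps from the Lagrangian of the consensus formulation. Their method, (Accelerated) Gradient Ascent Multi-Stochastic Gradient Descent, or (Acc-)GA-MSGD, alternates local SGD on the primal variable with one ascent step on the multiplier. Only the ascent step communicates.

Their main theorem, given in a centralized and a decentralized version, says that the outer loop converges linearly up to an error proportional to the inner accuracy $\delta$. For condition number $\kappa$ and spectral gap $p$, the decentralized version yields $\widetilde\cO(\sqrt{\kappa/p})$ rounds, which meets the lower bound of~\cite{scaman}. Its proof has four stages:
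\begin{enumerate}\itemsep0pt
\item The primal minimizer is Lipschitz in the multiplier, so the dual function is smooth by Danskin's theorem.
\item By co-coercivity, the dual function is strongly concave on a subspace.
\item A theorem on accelerated gradient descent with an inexact oracle~\cite{devolder,zhang} bounds the dual gap. All of the acceleration is inside this citation.
\item The dual gap is converted to a dual distance and then to a primal distance. Consensus is estimated separately.
\end{enumerate}
Neither the algorithm nor the conclusion involves the dual function, which suggests that the proof can do without it.

\begin{table}[t]
\centering\small
\caption{Guarantees for Strongly Convex Problems. Here $\theta=\sqrt{p/(8\kappa)}$. The error floor is in units of $L\delta/M$. The variance term in the number $K$ of local steps is in units of $\sigma^2/(\mu\epsilon)$.}
\label{table}
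\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c|c}
\hline\hline
\textbf{Algorithm}&\textbf{Analysis}&\textbf{Rate per round}&\textbf{Error floor}&\textbf{Variance term in $K$}\\
\hline\hline
GA-MSGD&\cite{yang}&$1-1/(6\kappa)$&$40\kappa^2$&$\cO(\kappa^3)$\\
(centralized)&Theorem~\ref{thm:cen}&$1-1/(4\kappa)$&$5\kappa$&$\cO(\kappa^2)$\\
\hline
Acc-GA-MSGD&\cite{yang}&$e^{-\theta}$&$17(\kappa/p)^{5/2}$&$\cO(\kappa^{7/2}p^{-5/2})$\\
(decentralized)&Theorem~\ref{thm:dec}&$e^{-\theta}$&$17\kappa/p$&$\cO(\kappa^2p^{-1})$\\
\hline\hline
\end{tabular}
\end{table}

\paragraph{Our Contributions.} We measure progress by the Lagrangian at the point that the inner loop is approximating. This needs one short lemma (Lemma~\ref{lem:basic}) and no external convergence theorem.

(A) Centralized: The Lagrangian gap itself contracts and bounds the primal error. This gives Theorem~\ref{thm:cen}.

(B) Decentralized: We pair the multiplier \emph{before} extrapolation with the primal minimizer \emph{after} extrapolation, and add one square. The resulting potential contracts at the accelerated rate and bounds the error of all clients at once, so no separate argument for inexactness, primal recovery, or consensus is required. This gives the main result, Theorem~\ref{thm:dec}. Its whole proof is Appendices~\ref{app:pre} and~\ref{app:main}.

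In summary, the conversions between dual and primal quantities disappear, along with the powers of $\kappa/p$ that they cost (Table~\ref{table}). The two printed theorems each contain a slip about initialization; Remarks~\ref{rem:cen} and~\ref{rem:dec} give counterexamples and the corrected readings. Appendix~\ref{app:complexity} derives the total and Catalyst complexities and is not used for either theorem. We do not revisit the side results of~\cite{yang} on SCAFFOLD and LED.

\subsection{Related Work}

\paragraph{(Primal-)dual algorithms:} Accelerated dual ascent over networks was analyzed with exact dual gradients by Scaman et al.~\cite{scaman}, who already used the fact that the multipliers stay in a subspace. Inexact versions appear in~\cite{uribe,ideal,dlag}. Besides~\cite{yang}, the closest results are those of Arjevani et al.~\cite{ideal}, who argue through an inexact accelerated proximal point method on the dual, and of Liu, Sun and Yin~\cite{dlag}, who add memory terms to a Lyapunov function based on the dual gap. The recent accelerated stochastic methods of~\cite{sun,kluger} use multi-round gossip and are different algorithms.

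\paragraph{Potential functions:} A gap plus the squared norm of an auxiliary sequence is the classical potential for Nesterov's method~\cite{nesterov,wilson,bansal}; Liu~\cite{liu} gives a concise version for exact gradients. We borrow that shape and that sequence. Expressing acceleration through primal-dual pairs goes back at least to Lan and Zhou~\cite{lan}, and Lemma~\ref{lem:basic} is a pointwise form of the familiar conjugacy between smoothness and strong convexity. Substituting the classical potential into stage~3 would still leave stages~1, 2 and~4, as well as the treatment of biased gradients~\cite{devolder,vasin}. Our contribution is the choice of gap that removes these steps.

\paragraph{Catalyst:} We use the framework of~\cite{guler,catalyst,paquette} in the decentralized form of Li and Lin~\cite{li}. The outer estimates in Appendix~\ref{app:catalyst} are theirs in substance, with errors accumulated in square roots as in~\cite{schmidt}.

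\section{Preliminary}\label{sec:pre}

\paragraph{Notation} Matrices carry the Frobenius norm and inner product, and $\spn(U)$ is the set of all products $UX$. We write $x^*$ and $F^*$ for a minimizer and the optimal value of \eqref{objective}, a bar for the average over clients, and $\kappa=L/\mu$.

\begin{assumption}\label{as:smooth}
Each $\nabla F_m$ is $L$-Lipschitz. Client $m$ can draw fresh unbiased estimates $g_m(x;\xi)$ of $\nabla F_m(x)$ with variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:sc}
Each $F_m$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

In both setups the Lagrangian has the form $\cL(X,\lambda)=H(X)+\langle\lambda,UX\rangle$, where $X$ stacks the local variables, and the dual stepsize is $\tau=\mu/(4M)$. Starting from $\widetilde\lambda^0=\lambda^0$, round $t$ of the method of~\cite{yang} is
\begin{equation}\label{alg}
\begin{aligned}
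&X^{t,K}=\text{the result of $K$ SGD steps on $\cL(\cdot,\widetilde\lambda^t)$ from $X^{t,0}$},\qquad X^{t+1,0}=X^{t,K},\\
&\lambda^{t+1}=\widetilde\lambda^t+\tau UX^{t,K},\qquad
\widetilde\lambda^{t+1}=\lambda^{t+1}+\beta(\lambda^{t+1}-\lambda^t).
\end{aligned}
\end{equation}
Let $X^*(\lambda)=\arg\min_X\cL(X,\lambda)$. The inner loops are called \emph{$\delta$-accurate} if $\bE\|X^{t,K}-X^*(\widetilde\lambda^t)\|^2\le\delta$ for all $t\le T$. The two theorems use nothing else about them, so the local solver is arbitrary and its errors may be biased and dependent. We will bound
\begin{equation}\label{eq:measure}
\cE_T:=\frac{L}{2M}\sum_{m=1}^M\bE\|x_m^{T,K}-x^*\|^2\ \ge\ \bE F(\bar x^T)-F^*+\frac{L}{2M}\sum_{m=1}^M\bE\|x_m^{T,K}-\bar x^T\|^2 .
\end{equation}
The inequality follows from $F(\bar x^T)-F^*\le\frac L2\|\bar x^T-x^*\|^2$. Thus $\cE_T$ controls both optimality and consensus.

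Let $X^*$ be the value of $X$ when every client holds $x^*$. In each setup we will check three properties, with constants $\nu\ge2$ and $p\in(0,1]$:
\begin{itemize}\itemsep0pt
\item[(P1)] $H/\tau$ is $\nu$-strongly convex and $4\kappa$-smooth.
\item[(P2)] The nonzero eigenvalues of $UU^\top$ lie in $[p,2]$.
\item[(P3)] $UX^*=0$, $\lambda^0\in\spn(U)$, and $\nabla H(X^*)+U^\top\lambda^*=0$ for some $\lambda^*\in\spn(U)$.
\end{itemize}

\paragraph{Error coordinates} Put
\[
z_t=X^*(\widetilde\lambda^t)-X^*,\qquad e_t=X^{t,K}-X^*(\widetilde\lambda^t),\qquad
u_t=\frac{\lambda^*-\lambda^t}{\tau},\qquad v_t=\frac{\lambda^*-\widetilde\lambda^t}{\tau},
\]
\[
h(z)=\frac{\cL(X^*+z,\lambda^*)-\cL(X^*,\lambda^*)}{\tau},\qquad \Gamma(z,u)=\langle u,Uz\rangle-h(z).
\]
Here $\tau\Gamma(z,u)=\cL(X^*,\lambda^*)-\cL(X^*+z,\lambda^*-\tau u)$ is a Lagrangian gap. The function $h$ has the constants in (P1), and $\min h=h(0)=0$ by (P3). The optimality of $X^*(\widetilde\lambda^t)$ and the updates \eqref{alg} read
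\begin{equation}\label{eq:rec}
\nabla h(z_t)=U^\top v_t,\qquad u_{t+1}=v_t-U(z_t+e_t),\qquad v_{t+1}=u_{t+1}+\beta(u_{t+1}-u_t).
\end{equation}
In particular $u_t,v_t\in\spn(U)$ for all $t$. In both setups $\sum_m\|x_m^{T,K}-x^*\|^2\le\|z_T+e_T\|^2$, so
\begin{equation}\label{eq:out}
\cE_T\le\frac LM\left(\bE\|z_T\|^2+\delta\right).
\end{equation}

\begin{lemma}\label{lem:basic}
Under (P1)--(P3), for all $t$, $z$ and $u$:
\begin{itemize}\itemsep0pt
\item[(a)] $\Gamma(z,u)\le\Gamma(z_t,u)+\frac1\nu\|u-v_t\|^2$, and $\Gamma(z,u)\le\frac1\nu\|u\|^2$;
\item[(b)] $\Gamma(z_t,v_t)\ge\frac\nu2\|z_t\|^2$;
\item[(c)] $h(z_t)\ge\frac{p}{8\kappa}\|v_t\|^2$.
\end{itemize}
\end{lemma}

\section{Centralized Optimization}

\subsection{A Primal-Dual Algorithm}

Client $1$ is the coordinator, and all clients start at $x^0$. GA-MSGD is \eqref{alg} with $\beta=0$ for the Lagrangian
\[
\frac1M\sum_{m=1}^MF_m(x_m)+\frac{\mu(M-1)}{4M}\|x_1\|^2-\frac{\mu}{4M}\sum_{m=2}^M\|x_m\|^2+\sum_{m=2}^M\langle\lambda_m,x_m-x_1\rangle .
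\]
Let $X$ have rows $\sqrt M x_1,x_2,\dots,x_M$, let $H$ be the sum of the first three terms, and let $U=(-\one/\sqrt M,\ I_{M-1})$. An SGD step in $X$ is an SGD step in the original variables with the coordinator's stepsize divided by $M$.

The function $MH$ is separable over rows. Its strong convexity and smoothness constants are $\frac{\mu(M+1)}{2M}$ and $\frac{2L+\mu(M-1)}{2M}$ in the first row, and $\frac\mu2$ and $L-\frac\mu2$ in the others. All lie in $[\frac\mu2,L]$, so (P1) holds with $\nu=2$. Since $UU^\top=I+\one\one^\top/M$, (P2) holds with $p=1$, and $\spn(U)$ contains every multiplier. Finally, $\nabla F(x^*)=0$ gives (P3) with $\lambda_m^*=-\frac1M\nabla F_m(x^*)+\frac{\mu}{2M}x^*$.

\subsection{Convergence Analysis for GA-MSGD}

\begin{theorem}[Outer-loop Complexity]\label{thm:cen}
Let Assumptions~\ref{as:smooth} and~\ref{as:sc} hold, let the inner loops be $\delta$-accurate, and take $\lambda_m^0=-\frac1Mg_m(x^0;\xi)+\frac{\mu}{2M}x^0$. Then for every $T\ge0$,
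\[
\bE F(\bar x^T)-F^*\le\cE_T\le\frac{8L^3}{\mu^2}\left(1-\frac{\mu}{4L}\right)^T\left[\|x^0-x^*\|^2+\frac{\sigma^2}{L^2}\right]+\frac{5L^2\delta}{\mu M}.
\]
\end{theorem}

\begin{remark}\label{rem:cen}
In~\cite{yang} the workers have total accuracy $\delta_1$ and the coordinator has accuracy $\delta_2$, so $\delta=\delta_1+M\delta_2$. The bound there is
\[
\frac{48L^4}{\mu^3}\left(1-\frac{\mu}{6L}\right)^T\left[\|x^0-x^*\|^2+\frac{2\sigma^2M}{L^2}\right]+\frac{40L^3\delta}{\mu^2M},
\]
which is larger term by term. The initialization is printed there with $\frac{L}{2M}x^0$, but it must be $\frac{\mu}{2M}x^0$ to agree with the Lagrangian. Indeed, take $M=2$, $F_1=F_2=\frac12(x-1)^2$, $\mu=1$, $L=2$, $\sigma=0$, $x^0=1$ and $T=0$. With the printed coefficient, the output tends to $\frac23\ne x^*$ as $\delta\to0$, while the bound tends to $0$. Inequality~\eqref{eq:cenfinal} below covers an arbitrary $\lambda^0$.
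\end{remark}

The cost of the inner loop is given by the usual SGD estimate (see, e.g.,~\cite{stich}). It holds in both setups.

\begin{lemma}[Inner-loop Complexity]\label{lem:inner}
If $\bE\|X^{t,0}-X^*(\widetilde\lambda^t)\|^2\le D$, then with suitable stepsizes
$K=\cO\big(\kappa\log(2+D/\delta)+M\sigma^2/(\mu^2\delta)\big)$
local steps, of one sample each, give $\bE\|e_t\|^2\le\delta$.
\end{lemma}

\begin{corollary}[Total Complexity]\label{cor:cen}
Let $R^2=\|x^0-x^*\|^2+\sigma^2/L^2$ and $\iota=\log(2\kappa(1+LR^2/\epsilon))$. In the setting of Theorem~\ref{thm:cen}, GA-MSGD attains $\cE_T\le\epsilon$ with $T=\cO(\kappa\iota)$ and $K=\cO\big(\kappa\iota+\kappa^2\sigma^2/(\mu\epsilon)\big)$.
\end{corollary}

\section{Decentralized Optimization}

The clients now communicate only through a weight matrix $W\in\bR^{M\times M}$.

\begin{assumption}\label{as:W}
$W$ is symmetric, $-I\preceq W\preceq I$, $W\one=\one$, and the second largest singular value $\sigma_2$ of $W$ satisfies $p:=1-\sigma_2>0$.
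\end{assumption}

\subsection{A Primal-Dual Algorithm}

Let $X$ have rows $x_1,\dots,x_M$, let $H(X)=\frac1M\sum_mF_m(x_m)$, and let $U=\sqrt{I-W}$. Acc-GA-MSGD is \eqref{alg} with the parameters of~\cite{yang}:
\[
\lambda^0=0,\qquad \tau=\frac{\mu}{4M},\qquad \beta=\frac{1-\theta}{1+\theta},\qquad \theta=\sqrt{\frac{p}{8\kappa}} .
\]
The clients store $U\lambda$ instead of $\lambda$, so a round costs one multiplication by $W$.

Property (P1) holds with $\nu=4$, and (P2) follows from Assumption~\ref{as:W}. The space $\spn(U)$ consists of the matrices whose rows sum to zero, and $\nabla H(X^*)$ is such a matrix. This gives (P3), and
\begin{equation}\label{eq:lambda}
p\|\lambda^*\|^2\le\|\nabla H(X^*)\|^2=\frac{\varsigma^2}{M},\qquad\text{where }\ \varsigma^2:=\frac1M\sum_{m=1}^M\|\nabla F_m(x^*)\|^2 .
\end{equation}
The number $\varsigma$ is always finite, so it imposes no heterogeneity assumption.

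\subsection{Convergence Analysis for Acc-GA-MSGD}

\begin{theorem}[Outer-loop Complexity]\label{thm:dec}
Let Assumptions~\ref{as:smooth}--\ref{as:W} hold and let the inner loops be $\delta$-accurate. Then for any starting points and every $T\ge0$,
\[
\bE F(\bar x^T)-F^*\le\cE_T\le\exp\left(-\frac{T\sqrt{\mu p}}{2\sqrt{2L}}\right)\frac{4L\varsigma^2}{\mu^2p}+\frac{17L^2\delta}{M\mu p}.
\]
\end{theorem}

The proof shows that the potential $V_t=\Gamma(z_t,u_t)+\frac12\|(1+\theta)v_t-u_t\|^2$ satisfies, on every sample path,
\begin{equation}\label{eq:two}
V_t\ge(1+2\theta)\|z_t\|^2,\qquad V_{t+1}\le(1-\theta)V_t+\left(1+\tfrac2\theta\right)\|e_t\|^2 .
\end{equation}
Since $z_t$ responds to $v_t$ rather than to $u_t$, the term $\Gamma(z_t,u_t)$ is not a dual gap and may be negative. The added square compensates for this mismatch.

\begin{remark}\label{rem:dec}
The bound in~\cite{yang} is
\begin{equation}\label{eq:orig}
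e^{-\theta T}\,\frac{ML^3\|X_0-X^*\|^2}{\mu^2p}+\frac{17L^{7/2}\delta}{M\mu^{5/2}p^{5/2}} .
\end{equation}
The matrix $X_0$ enters its proof only through the inequality $M\varsigma^2\le L^2\|X_0-X^*\|^2$. This holds, for example, when $X_0=X^*(\lambda^0)$ is the matrix of local minimizers. Whenever it holds, Theorem~\ref{thm:dec} implies \eqref{eq:orig}, with the two terms smaller by factors of at least $M^2/4$ and $(\kappa/p)^{3/2}$.

If $X_0$ is instead an arbitrary starting point, \eqref{eq:orig} is false. Take $M=2$, $F_1=\frac12(x-2)^2$, $F_2=(x+1)^2$, $X_0=X^*=0$ and $T=0$. As $\delta\to0$, the output tends to $\frac12\neq x^*$ while \eqref{eq:orig} tends to $0$. Theorem~\ref{thm:dec} covers this case too.

Finally, \cite{yang} writes the accuracy condition with $\lambda^t$. We read it at $\widetilde\lambda^t$, the multiplier used both by the inner loop and by the accelerated gradient theorem invoked there.
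\end{remark}

\begin{corollary}[Total Complexity]\label{cor:dec}
Let $R^2=\|X^{0,0}-X^*\|^2/M+\varsigma^2/L^2$ and $\iota=\log(\frac{2\kappa}{p}(1+LR^2/\epsilon))$. Under Assumptions~\ref{as:smooth}--\ref{as:W}, Acc-GA-MSGD attains $\cE_T\le\epsilon$ with
\[
T=\cO\left(\sqrt{\frac\kappa p}\,\iota\right),\qquad K=\cO\left(\kappa\iota+\frac{\kappa^2\sigma^2}{\mu p\epsilon}\right).
\]
\end{corollary}

\subsection{Acceleration through Catalyst}

Now let the $F_m$ be strongly convex (SC), convex (C), or possibly nonconvex (NC). Assume that $F$ has a minimizer, and let $\Delta=F(x^0)-F^*>0$. Catalyst begins with $x_m^0=y_m^1=x^0$. Stage $s=1,\dots,S$ runs (Acc-)GA-MSGD from $x^0$ to accuracy $\epsilon^s$ on the local functions
\[
F_m^s(x)=F_m(x)+L\|x-y_m^s\|^2 .
\]
With outputs $x_m^s$, it then sets $y_m^{s+1}=x_m^s+\beta_s(x_m^s-x_m^{s-1})$. The parameters are the usual ones:
\begin{itemize}\itemsep0pt
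\item \textbf{(SC)} $\alpha_s=\alpha=\sqrt{\mu/(\mu+2L)}$, \ $\beta_s=\frac{1-\alpha}{1+\alpha}$, \ $\epsilon^s=\frac29(1-0.9\alpha)^s\Delta$.
\item \textbf{(C)} $\alpha_1=1$, \ $\alpha_{s+1}^2=(1-\alpha_{s+1})\alpha_s^2$, \ $\beta_s=\frac{\alpha_{s+1}(1-\alpha_s)}{\alpha_s}$, \ $\epsilon^s=\frac29(s+1)^{-4-\gamma}\Delta$, with $\gamma\in(0,1]$.
\item \textbf{(NC)} $\beta_s=0$, \ $\epsilon^s=\Delta/S$.
\end{itemize}
The target is $\bE F(\bar x^S)-F^*\le\epsilon$ in (SC) and (C), and $\frac1S\sum_s\bE\|\nabla F(\bar x^s)\|^2\le\epsilon^2$ in (NC).

\begin{corollary}\label{cor:cat}
Under Assumptions~\ref{as:smooth} and~\ref{as:W}, Catalyst with Acc-GA-MSGD reaches the target with the following numbers of rounds and of samples per client:
\begin{itemize}\itemsep0pt
\item \textbf{(SC)} rounds $\widetilde\cO\big(\sqrt{\kappa/p}\big)$; \ samples $\widetilde\cO\big(\sqrt{\kappa/p}+\frac{\sqrt\kappa\sigma^2}{\mu p^{3/2}\epsilon}\big)$.
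\item \textbf{(C)} rounds $\widetilde\cO\big(\frac1{\sqrt{p\epsilon}}\big)$; \ samples $\widetilde\cO\big(\frac1{\sqrt{p\epsilon}}+\frac{\sigma^2}{p^{3/2}\epsilon^{2.5+\gamma/2}}\big)$.
\item \textbf{(NC)} rounds $\widetilde\cO\big(\frac1{\sqrt p\,\epsilon^2}\big)$; \ samples $\widetilde\cO\big(\frac1{\sqrt p\,\epsilon^2}+\frac{\sigma^2}{p^{3/2}\epsilon^4}\big)$.
\end{itemize}
The same bounds hold with $p=1$ for Catalyst with centralized GA-MSGD.
\end{corollary}

\begin{remark}
These are the bounds of~\cite{yang}, with $p^{-3/2}$ in place of $p^{-3}$ in the variance terms. As there, (C) and (NC) suppress the dependence on $L$, $\Delta$, $\gamma$ and $\|x^0-x^*\|$.
\end{remark}

\section{Conclusion and Future Directions}

The accelerated rate of Acc-GA-MSGD follows from the two pathwise inequalities \eqref{eq:two}, and the centralized rate from a simpler version of them. The argument treats local errors as adversarial, so it gives no linear speedup in $M$. It would be interesting to see whether separating their bias from their variance in \eqref{eq:cs} yields one.

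\appendix

\section{Proofs for Preliminaries}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Since $\nabla h(z_t)=U^\top v_t$, strong convexity at $z_t$ says that
\[
\Gamma(z,u)-\Gamma(z_t,u)\le\langle u-v_t,U(z-z_t)\rangle-\tfrac\nu2\|z-z_t\|^2 .
\]
The right side is at most $\frac1\nu\|u-v_t\|^2$, because $\|U(z-z_t)\|\le\sqrt2\|z-z_t\|$. The same argument applies with $(0,0)$ in place of $(z_t,v_t)$, since $\nabla h(0)=0$. This proves (a). Taking $z=0$ and $u=v_t$ in the display gives (b). For (c), smoothness and $v_t\in\spn(U)$ give
\[
0\le h\big(z_t-\tfrac1{4\kappa}\nabla h(z_t)\big)\le h(z_t)-\tfrac1{8\kappa}\|U^\top v_t\|^2\le h(z_t)-\tfrac p{8\kappa}\|v_t\|^2 .\qedhere
\]
\end{proof}

\section{Proofs for the Centralized Setting}

\begin{proof}[Proof of Theorem~\ref{thm:cen}]
Here $\nu=2$, $p=1$ and $v_t=u_t$. Write $\Gamma_t=\Gamma(z_t,u_t)$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:rec},
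\[
\Gamma_{t+1}\le\Gamma_t-\langle U(z_t+e_t),Uz_t\rangle+\tfrac12\|U(z_t+e_t)\|^2=\Gamma_t-\tfrac12\|Uz_t\|^2+\tfrac12\|Ue_t\|^2 .
\]
By (c), $\Gamma_t\le\langle u_t,Uz_t\rangle-\frac1{8\kappa}\|u_t\|^2\le2\kappa\|Uz_t\|^2$. Hence $\Gamma_{t+1}\le(1-\frac1{4\kappa})\Gamma_t+\|e_t\|^2$. Since $\Gamma_T\ge\|z_T\|^2$ by (b) and $\Gamma_0\le\frac12\|u_0\|^2$ by (a),
\begin{equation}\label{eq:cenfinal}
\bE\|z_T\|^2\le\tfrac12\left(1-\tfrac1{4\kappa}\right)^T\bE\|u_0\|^2+4\kappa\delta .
\end{equation}
The vector $M(\lambda_m^*-\lambda_m^0)$ is the difference between the gradients of the $L$-smooth function $F_m-\frac\mu4\|\cdot\|^2$ at $x^0$ and at $x^*$, plus centered noise of variance at most $\sigma^2$. Therefore $\bE\|u_0\|^2\le\frac{16M}{\mu^2}(L^2\|x^0-x^*\|^2+\sigma^2)$. Now apply \eqref{eq:out}.
\end{proof}

\section{Proofs for the Decentralized Setting}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
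Here $\nu=4$, and Lemma~\ref{lem:basic}(c) reads $h(z_t)\ge\theta^2\|v_t\|^2$. Put
\[
w_t=(1+\theta)v_t-u_t,\qquad V_t=\Gamma(z_t,u_t)+\tfrac12\|w_t\|^2 .
\]
Since $(1+\theta)\beta=1-\theta$, the recursion \eqref{eq:rec} gives
\begin{equation}\label{eq:w}
w_{t+1}=u_{t+1}-(1-\theta)u_t=(1-\theta)w_t+\theta^2v_t-Uz_t-Ue_t .
\end{equation}

\emph{The potential bounds the primal error.} Substitute $u_t=(1+\theta)v_t-w_t$, and use (b) and $h\ge0$:
\begin{align*}
V_t&=(1+\theta)\Gamma(z_t,v_t)+\theta h(z_t)-\langle w_t,Uz_t\rangle+\tfrac12\|w_t\|^2\\
&\ge2(1+\theta)\|z_t\|^2-\tfrac12\|Uz_t\|^2\ \ge\ (1+2\theta)\|z_t\|^2 .
\end{align*}

\emph{The potential contracts.} By (a) and the first expression in \eqref{eq:w},
\begin{align*}
V_{t+1}&\le\Gamma(z_t,u_{t+1})+\tfrac14\|Uz_t+Ue_t\|^2+\tfrac12\|w_{t+1}\|^2\\
&\le(1-\theta)\Gamma(z_t,u_t)-\theta h(z_t)+\langle w_{t+1},Uz_t\rangle+\tfrac12\|Uz_t\|^2+\tfrac12\|Ue_t\|^2+\tfrac12\|w_{t+1}\|^2\\
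&=(1-\theta)\Gamma(z_t,u_t)-\theta h(z_t)+\tfrac12\|w_{t+1}+Uz_t\|^2+\tfrac12\|Ue_t\|^2 .
\end{align*}
By the second expression in \eqref{eq:w}, $w_{t+1}+Uz_t$ is a sum of three terms. Cauchy--Schwarz with weights $1-\theta,\frac\theta2,\frac\theta2$ gives
\begin{equation}\label{eq:cs}
\tfrac12\|(1-\theta)w_t+\theta^2v_t-Ue_t\|^2\le\tfrac{1-\theta}2\|w_t\|^2+\theta^3\|v_t\|^2+\tfrac1\theta\|Ue_t\|^2 .
\end{equation}
The middle term is at most $\theta h(z_t)$ by (c). Hence $V_{t+1}\le(1-\theta)V_t+(1+\frac2\theta)\|e_t\|^2$, which completes \eqref{eq:two}.

\emph{Conclusion.} Since $w_0=\theta u_0$, part (a) gives $V_0\le\frac{1+2\theta}{4}\|u_0\|^2$. Also $1+\frac2\theta\le(1+2\theta)\frac2\theta$. Iterating \eqref{eq:two}, taking expectations and dividing by $1+2\theta$, we obtain
\begin{equation}\label{eq:decfinal}
\bE\|z_T\|^2\le\tfrac14(1-\theta)^T\|u_0\|^2+\frac{2\delta}{\theta^2}\le e^{-\theta T}\,\frac{4M\varsigma^2}{\mu^2p}+\frac{16\kappa}{p}\delta ,
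\end{equation}
where the last step uses $u_0=\lambda^*/\tau$ and \eqref{eq:lambda}. Now apply \eqref{eq:out}.
\end{proof}

\section{Proofs for the Complexity Corollaries}\label{app:complexity}

\subsection{Inner-loop and Total Complexity}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
The function $\phi=M\cL(\cdot,\widetilde\lambda^t)$ is $\frac\mu2$-strongly convex and $L$-smooth, and its stochastic gradient has variance at most $M\sigma^2$. Let $\widehat X$ be its minimizer and $r_k=\bE\|X^{t,k}-\widehat X\|^2$. We have
\[
\langle\nabla\phi(X),X-\widehat X\rangle\ge\phi(X)-\phi(\widehat X)+\tfrac\mu4\|X-\widehat X\|^2\ge\tfrac1{2L}\|\nabla\phi(X)\|^2+\tfrac\mu4\|X-\widehat X\|^2 .
\]
So a step of size $\eta_k\le1/L$ on $\phi$ gives $r_{k+1}\le(1-\eta_k\mu/2)r_k+\eta_k^2M\sigma^2$. Set
\[
b_0=D,\qquad \eta_k=\min\Big\{\frac1L,\frac{\mu b_k}{4M\sigma^2}\Big\},\qquad b_{k+1}=\Big(1-\frac{\eta_k\mu}4\Big)b_k ,
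\]
with $\eta_k=1/L$ if $\sigma=0$. By induction $r_k\le b_k$. The sequence $b_k$ falls from $2b$ to $b$ in $\cO(\kappa+M\sigma^2/(\mu^2b))$ steps. Sum over $b=\delta,2\delta,4\delta,\dots$ up to $D$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:cen} and~\ref{cor:dec}]
Take $\delta=pM\epsilon/(34\kappa L)$, with $p=1$ in the centralized case. The two theorems give the stated $T$. The starting error of inner loop $t$ is $z_{t-1}+e_{t-1}-z_t$, or $X^{0,0}-X^*-z_0$ if $t=0$. The bounds \eqref{eq:cenfinal} and \eqref{eq:decfinal} on $z_t$ use only the accuracy of the earlier inner loops. By induction on $t$, Lemma~\ref{lem:inner} therefore applies in every round with the same $D=\cO(M\kappa^2R^2/p+\kappa\delta/p)$. For this $D$, $\log(2+D/\delta)=\cO(\iota)$.
\end{proof}

The error bounds above are affine in $R^2$. If the problem is determined by earlier samples, both corollaries thus hold with $R^2$ replaced by any upper bound on $\bE R^2$.

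\subsection{Catalyst Acceleration}\label{app:catalyst}

\begin{proof}[Proof of Corollary~\ref{cor:cat}]
Each $F_m^s$ is $L$-strongly convex and $3L$-smooth. Up to a constant, their average is $\Phi_s=F+L\|\cdot-\bar y^s\|^2$. Let $x_s^*$ be its minimizer, and put
\[
\rho_s=\frac{3L}{2M}\sum_m\|x_m^s-x_s^*\|^2,\qquad a_s=\nabla\Phi_s(\bar x^s)=\nabla F(\bar x^s)+2L(\bar x^s-\bar y^s).
\]
Then $\Phi_s(\bar x^s)-\min\Phi_s\le\rho_s$ and $\|a_s\|^2\le6L\rho_s$. Accuracy $\epsilon^s$ in the sense of \eqref{eq:measure} means $\bE\rho_s\le\epsilon^s$.

\paragraph{Strongly convex and convex.} Translate so that $x^*=0$ and $F^*=0$, and set $\mu=0$ in (C). Put $c=L+\frac\mu2$, $d_s=\bar x^s-(1-\alpha_s)\bar x^{s-1}$ and $Q_s=F(\bar x^s)+c\|d_s\|^2$. Since $\Phi_s\ge F$ and $\Phi_s$ is $2c$-strongly convex,
\[
Q_s\le P_s+\langle a_s,d_s\rangle\le P_s+\sqrt{6\rho_sQ_s},\qquad\text{where } P_s:=\Phi_s\big((1-\alpha_s)\bar x^{s-1}\big).
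\]
Thus $\sqrt{Q_s}\le\sqrt{P_s}+\sqrt{6\rho_s}$, and Minkowski's inequality gives
\begin{equation}\label{eq:cat}
\sqrt{\bE Q_s}\le\sqrt{\bE P_s}+\sqrt{6\epsilon^s}.
\end{equation}

In (SC), set $d_0=\alpha x^0$, so that $Q_0\le2\Delta$. We have $\bar y^s-(1-\alpha)\bar x^{s-1}=(d_{s-1}+\alpha^2\bar x^{s-1})/(1+\alpha)$, $L=c(1-\alpha^2)$ and $c\alpha^2=\mu/2$. Jensen's inequality and strong convexity give, respectively,
\begin{align*}
L\|\bar y^s-(1-\alpha)\bar x^{s-1}\|^2&\le(1-\alpha)\big(c\|d_{s-1}\|^2+\tfrac{\mu\alpha}2\|\bar x^{s-1}\|^2\big),\\
F\big((1-\alpha)\bar x^{s-1}\big)&\le(1-\alpha)\big(F(\bar x^{s-1})-\tfrac{\mu\alpha}2\|\bar x^{s-1}\|^2\big).
\end{align*}
Adding them, $P_s\le(1-\alpha)Q_{s-1}$. Summing the geometric series in \eqref{eq:cat} yields $\bE Q_S=\cO(\kappa\epsilon^S)$. So $S=\widetilde\cO(\sqrt\kappa)$ stages suffice, with $\epsilon^S=\Omega(\epsilon/\kappa)$.

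In (C), $P_1=L\|x^0-x^*\|^2$. For $s\ge2$ we have $\bar y^s-(1-\alpha_s)\bar x^{s-1}=\frac{\alpha_s}{\alpha_{s-1}}d_{s-1}$, so convexity gives $P_s\le(1-\alpha_s)Q_{s-1}=(\alpha_s/\alpha_{s-1})^2Q_{s-1}$. The increments of $1/\alpha_s$ lie in $[\frac12,1]$, so $s/2\le1/\alpha_s\le s$. Dividing \eqref{eq:cat} by $\alpha_s$ and summing yields $\bE Q_S=\cO\big((L\|x^0-x^*\|^2+\Delta/\gamma^2)/S^2\big)$. So $S=\cO(\epsilon^{-1/2})$ stages suffice, with $\epsilon^S=\Omega(\epsilon^{2+\gamma/2})$.

\paragraph{Nonconvex.} Here $\bar y^s=\bar x^{s-1}$, so $F(\bar x^s)+L\|\bar x^s-\bar x^{s-1}\|^2\le F(\bar x^{s-1})+\rho_s$. Therefore
\[
\|\nabla F(\bar x^s)\|^2\le2\|a_s\|^2+8L^2\|\bar x^s-\bar x^{s-1}\|^2\le20L\rho_s+8L\big(F(\bar x^{s-1})-F(\bar x^s)\big).
\]
The expectations sum to at most $28L\Delta$. So $S=\lceil28L\Delta/\epsilon^2\rceil$ stages suffice, with $\epsilon^S=\Omega(\epsilon^2/L)$.

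\paragraph{Cost of a stage.} We bound the quantity $\bE R^2$ of stage $s$, assuming inductively that the stages $j<s$ met their accuracies. The estimates above give $\bE F(\bar x^j)-F^*\le B$, where $B\ge\Delta$ is $\cO(\kappa\Delta)$, $\cO(L\|x^0-x^*\|^2+\Delta/\gamma^2)$ or $2\Delta$ in the three cases. Since $\|\nabla F\|^2\le2L(F-F^*)$, the formula for $a_j$ shows that $\bE\|\bar x^j-\bar y^j\|^2=\cO(B/L)$.

As $0\le\beta_j\le1$, the root mean square of $\bar x^j-\bar x^{j-1}$ grows by $\cO(\sqrt{B/L})$ per stage. Also $\frac1M\sum_m\bE\|x_m^j-\bar x^j\|^2\le B/L$ by \eqref{eq:measure}. Hence $\frac1M\sum_m\bE\|y_m^s-x^0\|^2=\cO(S^4B/L)$, and $G_s^2:=\frac1M\sum_m\|\nabla F_m^s(x^0)\|^2$ satisfies
\[
\bE G_s^2=\cO\Big(\frac1M\sum_m\|\nabla F_m(x^0)\|^2+S^4LB\Big).
\]
Strong convexity gives $\|x^0-x_s^*\|\le G_s/L$. By smoothness, the value of $\varsigma$ for stage $s$ is then at most $4G_s$. Thus $\bE R^2=\cO((\bE G_s^2+\sigma^2)/L^2)$, and $\iota$ is only a logarithmic factor.

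By Corollaries~\ref{cor:cen} and~\ref{cor:dec} with condition number $3$, each stage takes $\widetilde\cO(p^{-1/2})$ rounds and $\widetilde\cO\big(p^{-1/2}+\sigma^2/(Lp^{3/2}\epsilon^S)\big)$ samples per client. Multiplying by $S$ proves all the claims.
\end{proof}

\end{document}
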